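# AN EXACT SOLUTION OF THE MULTI-PRODUCT FAILURE-PRONE MACHINE WITH SEPARABLE QUADRATIC AVERAGE COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine serves the demand for $K$ products. Capacity and demand alternate between two regimes, driven either by a two-state Markov chain or by complete outages of phase-type length. For positive demands, sufficient mean capacity and separable quadratic inventory/backlog cost, we solve the average cost problem in closed form for every $K$. An index rule with linear indices around an explicit hedging point is optimal, and the minimal cost is a weighted sum of $K$ one-product costs. The solution extends to every positive definite quadratic cost in whose metric the capacity simplex has no obtuse dihedral angle. If the rule is to be optimal for all stable data, with demands of either sign during outages, this angle condition is necessary and sufficient for arbitrary capacity polytopes. For piecewise linear cost, constant demand and complete outages, we determine exactly when it is optimal to give priority by backlog cost and to stock at most the last product. This includes a zero-inventory criterion for every $K$.

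**Key words:** Stochastic fluid programs; Average cost; Manufacturing system; Hedging point; Index rule; Zero-inventory policy

## 1 Introduction

In a *Stochastic Fluid Program* a finite Markov chain $(Z_t)$ modulates the drift of a controlled process $(Y_t)$. The standard example goes back to Kimemia/Gershwin (1983). A machine with random capacity $\lambda(Z_t)$ devotes the fraction $u_k$ of it to product $k$, so that the inventory/backlog vector moves according to $\dot Y_t=\lambda(Z_t)u_t-\mu$. The task is to decide what to produce and how much stock to hold against breakdowns.

For convex costs, Sethi et al. (1998) and Bäuerle (2001) derive a HJB equation for the average cost problem and a verification theorem. These results do not exhibit the optimal policy, and Bäuerle (2001) identifies its form in this example only for $K=1$. For one product and a machine that is either up or down, Akella/Kumar (1986) and Bielecki/Kumar (1988) solved the problem explicitly.

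For several products the known results are partial. Srivatsan/Dallery (1998) describe part of the best hedging point policy for two products, and all of it for special parameters. Veatch/Caramanis (1999) give zero-inventory conditions for two products. Perkins/Srikant (1998) give necessary conditions and sufficient conditions for zero inventory with $K$ products, which coincide for equal backlog costs. Other work optimizes over restricted classes of policies. Perkins/Srikant (1997) treat linear switching curves for two products and fixed priorities for more. Shu/Perkins (2001) and Sánchez et al. (2009) treat fixed priorities under separable quadratic cost. To our knowledge, the optimal policy for this cost has not been determined for general data, even when $K=2$.

We determine it for all $K$, among all non-anticipating policies. For the cost $\sum_kc_ky_k^2$, the machine should work on the products with the smallest index $c_k(y_k-y_k^*)$ and idle when all indices are positive. We give formulas for $y^*$ and for the minimal cost. Rules of this type were proposed as approximations, obtained by replacing the value function by a quadratic (Kimemia/Gershwin (1983), Gershwin et al. (1985)). They are shifted versions of the generalized $c\mu$-rule, which is asymptotically optimal for a queue in heavy traffic (Van Mieghem (1995)). Here the rule is exactly optimal at every stable load.

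The proof constructs coordinates in which the cost is a sum of squares and each coordinate obeys the speed limits of a one-product system. The $K$ systems compete for one machine. In a suitable order, however, their busy periods are nested, and one policy is optimal for all of them at once.

Several ingredients have precedents. The order comes from a greedy elimination in the spirit of Klimov (1974). For separable cost the coordinates are weighted Helmert contrasts, and the resulting demand rates resemble those in the delay dependent priority queue of Kleinrock (1964). Orthogonal decompositions of deterministic steepest descent flows are studied by Bungert et al. (2021). Our lower bound is a co-state argument, as used for one product by Khmelnitsky et al. (2011).

Section 2 defines the model. Section 3 contains the decomposition and the main result (Theorem 5). Section 4 characterizes the capacity sets and quadratic costs for which the rule is always optimal (Theorem 6). Section 5 gives the formulas for the classical machine and treats piecewise linear cost (Theorem 8). We do not solve models with three or more drift regimes, nor the piecewise linear problem outside the conditions of Theorem 8.

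## 2 Definition of the Model and of the Index Rule

Let $(Z_t)$ be an irreducible continuous-time Markov chain on a finite set $Z$, $|Z|\ge2$, with transition rates $q_{zz'}$. State $1$ is called *normal* and all other states *disturbed*. Put $p:=\sum_{z\ne1}q_{1z}$. Let $D$ be the time from leaving state 1 to the next return, and $m_i:=E[D^i]$.

The state space of $(Y_t)$ is $\mathbb R^K$, and the action set is $U=\{u\in\mathbb R_+^K\mid\sum_ku_k\le1\}$. The drift is

$$b^1(u)=\lambda^1u-\mu^1\ \text{ in the normal state},\qquad b^0(u)=\lambda^0u-\mu^0\ \text{ in all disturbed states},$$

where $\lambda^1>0$, $\lambda^0\ge0$ and $\mu^0,\mu^1\in\mathbb R^K$. A *policy* $\pi=(u_t)$ is a $U$-valued process, progressively measurable for a filtration with respect to which $(Z_t)$ is Markov with the given rates. This includes the policies of Bäuerle (2001).

**Definition 1:** For a cost rate $c:\mathbb R^K\to\mathbb R_+$ and an initial state $x=(y,z)$ put

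$$G_\pi(x):=\limsup_{T\to\infty}\frac1TE_x^\pi\int_0^Tc(Y_t)\,dt,\qquad G(x):=\inf_\pi G_\pi(x).$$

A rule is *average optimal* if it attains $G(x)$ for every $x$.

We treat idleness as an additional product $0$ and define vectors with coordinates $0,\dots,K$ by

$$\hat y:=\Big(-\sum_ky_k,\ y\Big),\qquad\hat u:=\Big(1-\sum_ku_k,\ u\Big),\qquad\hat\mu^i:=\Big(\lambda^i-\sum_k\mu_k^i,\ \mu^i\Big).$$

In regime $i\in\{0,1\}$ the drift of $\hat Y$ is then $\lambda^i\hat u-\hat\mu^i$. Inequalities between vectors are componentwise.

**Assumption 1:**

(i) $\hat\mu^1>0$.

(ii) $\hat\mu^1+pm_1\hat\mu^0>0$.

(iii) $|Z|=2$ or $\lambda^0=0$.

Part (i) says that in the normal state all demands are positive and their sum is below capacity. Part (ii) says the same on average. In a two-state model with positive demands and sufficient mean capacity, one of the two states can always serve as the normal state. The case $\lambda^0=0$ allows several failure modes and phase-type repairs.

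**Assumption 2:** $c(y)=y^THy$ with $H$ symmetric and positive definite. The matrix $H^{-1}$ has non-positive off-diagonal entries and non-negative row sums.

This covers $\sum_kc_ky_k^2+c_0(\sum_ky_k)^2$ for all $c_1,\dots,c_K>0$ and $c_0\ge0$. Linear terms can be removed by a translation. Whenever a positive definite $H$ is given, we write $\langle y,y'\rangle:=y^THy'$ and $\|\cdot\|$ for its norm.

**Definition 2:** The *index rule with hedging point* $y^*$ chooses, at $y$ and in regime $i$, an action that minimizes $\langle y-y^*,b^i(u)\rangle$. Among the minimizers it takes one with the smallest $\|b^i(u)\|$.

Thus capacity goes to the products with the smallest index $(H(y-y^*))_k$, where idleness has index $0$. The next lemma holds for every positive definite $H$ and every polytope $U$ with $0$ in the interior of $b^1(U)$.

**Lemma 1:** Fix a path of $(Z_t)$.

a) From each initial point the index rule generates exactly one trajectory. Every control that minimizes $\langle Y_t-y^*,b^i(u)\rangle$ for almost all $t$ generates this trajectory.

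b) The distance between two such trajectories is non-increasing.

c) There is a constant $R>0$ such that, in the normal state, $\|Y_t-y^*\|$ decreases at rate at least $R$ until it is zero.

**Proof:** Put $X:=y^*-Y$ and $\sigma_i(x):=\max_u\langle x,b^i(u)\rangle$. The minimizing property means $\dot X\in-\partial\sigma_i(X)$. The operator $\partial\sigma_i$ is maximal monotone. By Theorem 3.1 of Brézis (1973), the inclusion has a unique solution, the solutions form a contraction semigroup, and their right derivative is the admissible velocity of least norm. This gives a) and b). If $b^1(U)$ contains the ball of radius $R$ around $0$, then $\frac12\frac d{dt}\|X\|^2=-\sigma_1(X)\le-R\|X\|$, which gives c). □

## 3 Decomposition into One-Product Problems

Let $L$ be the symmetric matrix on $\{0,\dots,K\}$ with zero row sums and $L_{kl}=(H^{-1})_{kl}$ for $k,l\ge1$. We eliminate the products one at a time and pass their demand on to those that remain.

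Start with $A_{K+1}:=\{0,\dots,K\}$, $L^{K+1}:=L$ and the identity map $S_{K+1}$ on $\mathbb R^{K+1}$. For $j=K,\dots,1$ perform the following steps.

1. Choose $k=k_j\in A_{j+1}$ with the largest ratio $-(S_{j+1}\hat\mu^0)_k/(S_{j+1}\hat\mu^1)_k$. Put $A_j:=A_{j+1}\setminus\{k\}$ and $C_j:=L^{j+1}_{kk}$.

2. For $i,l\in A_j$ put
$$(S_jv)_i:=(S_{j+1}v)_i-\frac{L^{j+1}_{ik}}{C_j}(S_{j+1}v)_k,\qquad L^j_{il}:=L^{j+1}_{il}-\frac{L^{j+1}_{ik}L^{j+1}_{kl}}{C_j}.$$
For $i\notin A_j$ put $(S_jv)_i:=0$.

3. With $\ell_j(v):=(S_{j+1}v)_k$ define
$$\xi_j(y):=-\ell_j(\hat y),\qquad f_j:=-\ell_j(\hat\mu^0),\qquad g_j:=\ell_j(\hat\mu^1),\qquad\kappa_j:=f_j/g_j.$$

This takes $O(K^3)$ arithmetic operations.

**Lemma 2:** Under Assumptions 1 and 2 the construction is well defined, and the following statements hold.

a) $C_j>0$ and $y^THy=\sum_{j=1}^K\xi_j(y)^2/C_j$. In particular $\xi_1,\dots,\xi_K$ are linear coordinates on $\mathbb R^K$.

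b) $g_j>0$ and $\kappa_1\le\dots\le\kappa_K<1/(pm_1)$.

c) $\xi_j(b^1(u))\le g_j$ and $\xi_j(b^0(u))\le-f_j$ for all $j$ and all $u\in U$.

d) For each $n\in\{1,\dots,K+1\}$ there is an action with $\xi_j(b^1(u))=g_j1_{\{j\ge n\}}$ for all $j$. There is also an action with $\xi_j(b^0(u))=-f_j^+$ for all $j$.

**Proof:** The matrix $L$ is symmetric, has non-positive off-diagonal entries, and its kernel consists of the constant vectors. A matrix of size at least two with these properties has a positive diagonal, and its Schur complement in step 2 has the same properties. Hence $C_j>0$, and $(-L^{j+1}_{ik}/C_j)_{i\in A_j}$ is a probability vector.

Consequently $S_j$ preserves non-negativity and the sum of the coordinates, and it fixes vectors supported on $A_j$. Also $S_jS_n=S_j$ for $j\le n$. By Assumption 1 (i), $S_j\hat\mu^1$ is positive on $A_j$. So the ratios in step 1 are defined and $g_j>0$.

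a) Put $e_j:=\sup_\psi\,(2\psi^TS_j\hat y-\psi^TL^j\psi)$, where $\psi$ ranges over $\mathbb R^{A_j}$. The expression does not change when a constant is added to $\psi$. Taking $\psi_0=0$ gives $e_{K+1}=y^THy$. Maximizing first over $\psi_{k_j}$ gives $e_{j+1}=\ell_j(\hat y)^2/C_j+e_j$. Finally $e_1=0$, because $L^1=0$ and $S_1\hat y=0$.

b) After step 2, the ratio of a remaining index is a weighted mean of its former ratio and of the largest ratio $\kappa_j$. Hence $\kappa_{j-1}\le\kappa_j$. The bound on $\kappa_K$ is Assumption 1 (ii).

c) This follows from $\ell_j(\hat u)\ge0$ and

$$\xi_j(b^i(u))=\ell_j(\hat\mu^i)-\ell_j(\lambda^i\hat u).\tag{1}$$

d) The coordinates of $S_n\hat\mu^i$ sum to $\lambda^i$. So whenever $S_n\hat\mu^i\ge0$, there is an action with $\lambda^i\hat u=S_n\hat\mu^i$. For $j\ge n$ this vector is supported on $A_j$, and the last term in (1) vanishes. For $j<n$ the two terms in (1) cancel, because $S_{j+1}S_n=S_{j+1}$. Since $S_n\hat\mu^1\ge0$, this proves the first statement.

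For the second statement let $n$ be the first index with $f_n>0$, or $n=K+1$ if there is none. By b), $f_j>0$ exactly for $j\ge n$. If $n\ge2$, the largest ratio on $A_n$ is $\kappa_{n-1}\le0$, so $S_n\hat\mu^0\ge0$. If $n=1$, the same holds because $\lambda^0\ge0$. □

To each coordinate we attach the fluid queue

$$W_j(t):=\sup_{0\le s\le t}\int_s^t\big(f_j1_{\{Z_r\ne1\}}-g_j1_{\{Z_r=1\}}\big)\,dr.\tag{2}$$

If $f_j\le0$, it is identically zero. Otherwise it rises at rate $f_j$ during disturbances and falls at rate $g_j$ in the normal state until it is empty. By Lemma 2 b) the queues are stable and nested:

$$W_1(t)/g_1\le\dots\le W_K(t)/g_K.\tag{3}$$

Hence the Markov process $(W,Z)$ regenerates whenever $(W_K,Z)$ enters $(0,1)$. We consider it on the set of states $(w,z)$ that can be reached from $W(0)=0$. Put

$$\tau_j:=\inf\{t\ge0\mid W_j(t)=0,\ Z_t=1\}.$$

We use two standard properties of stable Markov-modulated fluid queues. For every $n$, we have $\sup_tE[W_j(t)^n]<\infty$ and $E_{w,z}[\tau_j^n]=O(1+w_j^n)$.

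Let $\theta_j$ and $v_j$ be the stationary mean and variance of $W_j$. Both are zero if $f_j\le0$. Suppose $f_j>0$. Observed only in normal periods, $W_j/g_j$ is the workload of an M/G/1 queue with arrival rate $p$ and service time $\kappa_jD$. During a disturbance it is the workload found at the onset plus $\kappa_j$ times the elapsed time. With $a_j:=p\kappa_j/(1-pm_1\kappa_j)$ and $a:=p/(1+pm_1)$, the Pollaczek-Khinchine formulas therefore give

$$\theta_j=f_j(a_j+a)\frac{m_2}2,\qquad v_j=f_j^2\Big[(a_j+a)\frac{m_3}3+(a_j^2-a^2)\frac{m_2^2}4\Big].\tag{4}$$

Define the point $y^*$ and the process $(Y_t^*)$ by

$$\xi_j(y^*)=\theta_j,\qquad\xi_j(Y_t^*)=\theta_j-W_j(t),\qquad j=1,\dots,K.\tag{5}$$

**Lemma 3:** Under Assumptions 1 and 2, $(Y_t^*)$ is the state process of the index rule with hedging point $y^*$, started at $y^*$.

**Proof:** By (3), the non-empty queues are those with $j\ge n$ for some $n$. So Lemma 2 d) supplies an action that produces the velocity of $Y^*$ in either regime. By Lemma 2 a),

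$$\langle Y_t^*-y^*,b^i(u)\rangle=-\sum_jW_j(t)\,\xi_j(b^i(u))/C_j.$$

Our action attains the bound of Lemma 2 c) for every $j$ with $W_j(t)>0$. It therefore minimizes this expression, and Lemma 1 a) applies. □

The next lemma provides the lower bound. It does not involve the cost. It holds for any linear coordinates $\xi_j$ and numbers $f_j,g_j,\theta_j$ such that Lemma 2 b), c) are true and (5) defines the state process of a policy. Let $s_1,\dots,s_K$ be measurable functions of $w$ of at most linear growth, with $s_j\equiv0$ if $f_j\le0$. Define the *co-states*

$$P_j(w,z):=E_{w,z}\int_0^{\tau_j}s_j(W(t))\,dt.$$

**Lemma 4:** Suppose that for every $j$

$$s_j(w)+\sum_{z\ne1}q_{1z}P_j(w,z)=0\quad\text{whenever }w_j=0.\tag{6}$$

a) Let $W$ and $W^\circ$ start from $w$ and $0$ and be driven by the same environment with $Z_0=z$. If $s_j(W(t))\ge s_j(W^\circ(t))$ for all $t$, then $P_j(w,z)\ge P_j(0,z)$.

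b) Suppose that all $P_j$ are non-negative in the normal state and, if $\lambda^0>0$, in all states. Then for each initial state there is a constant $C$ such that, for every policy and every $T$, the difference $\Delta:=Y-Y^*$ satisfies

$$-E\int_0^T\sum_js_j(W(t))\,\xi_j(\Delta_t)\,dt\ \ge\ -C\Big(1+\sqrt{E\|\Delta_T\|^2}\Big).$$

**Proof:** The moment bounds give $|P_j(w,z)|=O(1+|w|^2)$. Consider

$$M_j(t):=P_j(W(t),Z_t)+\int_0^ts_j(W(r))\,dr.$$

While $(W_j,Z)\ne(0,1)$, $M_j$ is the conditional expectation of the integral of $s_j$ up to the next visit to $(0,1)$. While $(W_j,Z)=(0,1)$, we have $P_j=0$. There $M_j$ has drift $s_j(W)$ and jumps by $P_j(W,z)$ at rate $q_{1z}$, and these compensate each other by (6). So $M_j$ is a local martingale. It is bounded on bounded time intervals, hence a martingale.

a) Let $\tau_j$ refer to $W$. Since $W_j^\circ\le W_j$, we have $P_j(W^\circ(\tau_j),1)=0$. Apply optional stopping to the martingale of $W^\circ$, which up to time $\tau_j$ is dominated by a multiple of $1+\tau_j^2$. This gives

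$$P_j(0,z)=E\int_0^{\tau_j}s_j(W^\circ(t))\,dt\le P_j(w,z).$$

b) The process $\Delta$ is adapted and Lipschitz continuous. Writing $P_j(t):=P_j(W(t),Z_t)$, integration by parts yields

$$E[P_j(T)\xi_j(\Delta_T)]-P_j(0)\xi_j(\Delta_0)=E\int_0^T\big(P_j(t)\,\xi_j(\dot\Delta_t)-s_j(W(t))\,\xi_j(\Delta_t)\big)\,dt.$$

We claim that $P_j(t)\xi_j(\dot\Delta_t)\le0$ almost everywhere. The first factor vanishes if $f_j\le0$ or $(W_j,Z)=(0,1)$. The second vanishes during disturbances if $\lambda^0=0$. In all remaining cases $P_j\ge0$, and $\xi_j(Y^*)$ moves with the largest velocity allowed by Lemma 2 c), so that $\xi_j(\dot\Delta_t)\le0$. This proves the claim. Since $\sup_TE[P_j(T)^2]<\infty$, the Cauchy-Schwarz inequality completes the proof. □

We can now prove the main result.

**Theorem 5:** (*Exact solution*) Suppose that Assumptions 1 and 2 hold, and let $y^*$ be given by (4) and (5).

a) The index rule with hedging point $y^*$ is average optimal, and for every initial state

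$$G(x)=\rho:=\sum_{j=1}^K\frac{v_j}{C_j}.$$

b) For each initial state there is a constant $C'$ such that every policy satisfies, for all $T\ge1$,

$$E\int_0^Tc(Y_t)\,dt\ \ge\ E\int_0^Tc(Y_t^*)\,dt+\frac12E\int_0^T\|Y_t-Y_t^*\|^2dt-C'.\tag{7}$$

In particular, $\frac1TE\int_0^T\|Y_t-Y_t^*\|^2dt\to0$ under every average optimal policy.

**Proof:** Put $s_j(w):=2(w_j-\theta_j)/C_j$. By Lemma 2 a),

$$c(Y_t)-c(Y_t^*)=\|\Delta_t\|^2-\sum_js_j(W(t))\,\xi_j(\Delta_t).$$

The left-hand side of (6) is $p$ times the expected integral of $s_j$ over a regeneration cycle of $(W_j,Z)$. It vanishes because $\theta_j$ is the stationary mean.

Since $s_j$ is increasing in $w_j$, Lemma 4 a) gives $P_j(w,z)\ge P_j(0,z)$. In the normal state $P_j(0,1)=0$. If $\lambda^0>0$, there is only one disturbed state $z$, and (6) gives $P_j(0,z)=-s_j(0)/p\ge0$. So Lemma 4 b) applies, and

$$E\int_0^T\big(c(Y_t)-c(Y_t^*)\big)\,dt\ge E\int_0^T\|\Delta_t\|^2dt-C\Big(1+\sqrt{E\|\Delta_T\|^2}\Big).$$

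Let $\Lambda$ be a Lipschitz constant for $\Delta$ that is valid for all policies. Then $\|\Delta_T\|^2\le2\int_{T-1}^T\|\Delta_t\|^2dt+2\Lambda^2$, and (7) follows. By the renewal reward theorem, $\frac1TE\int_0^Tc(Y_t^*)\,dt\to\sum_jv_j/C_j$. Hence $G\ge\rho$.

Now let $Y$ follow the index rule from an arbitrary point $y$. By Lemmas 1 b) and 3, $\|Y_t-Y_t^*\|\le\|y-y^*\|$. At each regeneration $Y^*$ is at $y^*$, and with a fixed positive probability the normal period then lasts longer than $\|y-y^*\|/R$. By Lemma 1 c), the two processes therefore merge almost surely. Dominated convergence gives $E\|Y_t-Y_t^*\|^2\to0$. Thus the index rule has average cost $\rho$, which proves a). The last statement of b) now follows from (7). □

## 4 Necessity of the Angle Condition

Assumption 2 has a geometric meaning. With respect to $\langle\cdot,\cdot\rangle$, the facets of the simplex $U$ have the outer normals $H^{-1}\mathbf 1$ and $-H^{-1}e_k$, $k=1,\dots,K$. Their Gram matrix is $L$. Call a polytope *non-obtuse* if the outer normals of any two adjacent facets have a non-positive inner product, that is, if no dihedral angle exceeds $\pi/2$. Then Assumption 2 says that $U$ is non-obtuse.

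In this section $U\subset\mathbb R^K$ is any compact convex polytope with non-empty interior, and $c(y)=y^THy$ with any symmetric positive definite $H$. Let $Z=\{0,1\}$, $q_{10}=p$, $q_{01}=r$, and

$$b^1(u)=u-\mu^1,\qquad b^0(u)=-\mu^0.$$

We call the data $(\mu^0,\mu^1,p,r)$ *stable* if $\mu^1$ and $\mu^1+\frac pr\mu^0$ lie in the interior of $U$. No sign condition is imposed on $\mu^0$.

**Theorem 6:** (*Characterization*) The following statements are equivalent.

(i) For all stable data, the index rule with a suitable hedging point is average optimal.

(ii) $U$ is non-obtuse with respect to $\langle\cdot,\cdot\rangle$.

**Proof:** Suppose (ii). By a theorem of Coxeter (1934), a bounded Euclidean polytope without obtuse dihedral angles is an orthogonal product of simplices. The factors are again non-obtuse. The cost, the dynamics and the index rule split along them. In each factor, a linear change of coordinates and a common translation of $U$ and $\mu^1$ lead to the model of Section 2 with Assumptions 1 and 2. Adding the inequalities (7) over the factors and using Theorem 5 a) gives (i).

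Now suppose that (ii) fails. Let $F_1,F_2$ be adjacent facets whose unit outer normals satisfy $\gamma:=\langle n_1,n_2\rangle\in(0,1)$.

*Step 1: A suboptimal recovery path.* Fix $\alpha\in(0,\gamma)$ and a point $u^\circ$ in the relative interior of $F_1\cap F_2$. Put

$$d_1:=\varepsilon(n_1-\alpha n_2),\qquad d_2:=\varepsilon(\gamma-\alpha)n_2,\qquad\mu^1:=u^\circ-d_1.$$

We have $\langle d_1,n_2\rangle=\langle d_2,n_2\rangle>0$ and $\langle d_1,n_1\rangle>\langle d_2,n_1\rangle>0$. Only the facets $F_1$ and $F_2$ contain $u^\circ$. Hence, for small $\varepsilon>0$, $\mu^1$ is an interior point of $U$, $\mu^1+d_1\in F_1\cap F_2$ and $\mu^1+d_2\in F_2$.

Put $B:=U-\mu^1$ and $F:=(F_1\cap F_2)-\mu^1$. Let $\Phi(x)$ be the face of $B$ on which $\langle x,\cdot\rangle$ is maximal. Since $B$ is a polytope, $\Phi(x')\subset\Phi(x)$ for all $x'$ close to $x$. In the normal state, the shortfall $X=y^*-Y$ of an index rule solves $\dot X\in-\Phi(X)$.

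The solution $x^\circ$ started at $n_1$ moves with velocity $-d_1$ to $\alpha n_2$, and then with velocity $-d_2$ to $0$. Its time integral is a combination of $n_1$ and $n_2$ with positive coefficients. Therefore $\Phi(\int_0^\infty x^\circ dt)=F$.

Let $x$ be the solution started at $\mu^0:=n_1-\delta n_2$, where $0<\delta<1$, and put $P:=\int_0^\infty x\,dt$. By Lemma 1, $\|x-x^\circ\|\le\delta$, and both solutions vanish after a time $T$ that does not depend on $\delta$. So $\Phi(P)\subset F$ for small $\delta$. For small $\delta$, moreover, $\Phi(\mu^0)$ is the part of $F_1-\mu^1$ on which $\langle n_2,\cdot\rangle$ is minimal. This set is disjoint from $F$.

Fix such a $\delta$ and a point $\bar b\in\Phi(P)$. For almost all small $t$ we have $-\dot x(t)\in\Phi(\mu^0)$, and hence $\langle P,\bar b+\dot x(t)\rangle\ge\eta$ for some constant $\eta>0$.

Define a second path $\tilde x$ from $\mu^0$. It has velocity $-\bar b$ on $[0,s]$, has velocity $\dot x$ on $[s,T]$, and then moves straight to $0$ with speed $R$. It is feasible, and

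$$\int_0^\infty\|\tilde x\|^2dt-\int_0^\infty\|x\|^2dt=-2\Big\langle P,\int_0^s(\bar b+\dot x)\,dt\Big\rangle+O(s^2)\le-2\eta s+O(s^2).$$

Fix $s$ so small that this is negative.

*Step 2: Rare failures.* Take $r=1$ and let $p\downarrow0$. The data are stable for small $p$. Under an index rule, the dynamics of $X$ do not depend on $y^*$. The process alternates between stays at $0$ of mean $1/p$ and excursions. By Lemma 1 c), $\|X\|$ is dominated by a queue (2) with $f=\|\mu^0\|$ and $g=R$. Hence the moments of the length and height of an excursion stay bounded as $p\downarrow0$.

With probability $1-O(p)$ an excursion contains only one failure. If its length is $D$, the recovery path is $Dx(t/D)$, and the integral of $\|X\|^2$ over the excursion is $D^3J(x)$, where

$$J(x):=\tfrac13\|\mu^0\|^2+\int_0^\infty\|x\|^2dt.$$

By the Cauchy-Schwarz inequality, the other excursions contribute $o(1)$ to the expected integral. Since $E[D^3]=6$, the stationary process satisfies $E\|X\|^2=6pJ(x)+o(p)$ and $EX=O(p)$. For every hedging point, the average cost is therefore

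$$E\|y^*-X\|^2\ge E\|X\|^2-\|EX\|^2=6pJ(x)+o(p).$$

Now modify the index rule with hedging point $0$. After the first repair of an excursion, follow $D\tilde x(t/D)$. If another failure intervenes, use the index rule for the rest of the excursion. The same estimates give the average cost $6pJ(\tilde x)+o(p)$. Since $J(\tilde x)<J(x)$, no index rule is optimal for small $p$. □

## 5 Applications

We return to the model of Section 2 and consider the classical machine, with $\lambda^1=\lambda$, $\lambda^0=0$ and $\mu^0=\mu^1=\mu>0$. Put $\bar\mu_j:=\mu_1+\dots+\mu_j$. We assume $\lambda>(1+pm_1)\bar\mu_K$, so that Assumption 1 holds.

**A) Separable quadratic cost**

Let $c(y)=\sum_kc_ky_k^2$ with $c_k>0$. Number the products so that $c_1\mu_1\ge\dots\ge c_K\mu_K$. Define

$$\Gamma_j:=\sum_{i\le j}\frac1{c_i},\qquad d_j:=\bar\mu_j-\Gamma_jc_{j+1}\mu_{j+1}\quad(1\le j<K),$$

and put $d_0:=0$, $d_K:=\bar\mu_K$, $1/\Gamma_{K+1}:=0$. Let $\theta(d)$ and $v(d)$ be the quantities (4) for $f=d$ and $g=\lambda-d$. They are the optimal hedging level and the minimal cost when the same machine makes a single product with demand $d$ and cost $y^2$. For exponential repairs with rate $r$,

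$$\theta(d)=\frac{p\lambda d}{(p+r)(r\lambda-(p+r)d)},\qquad v(d)=\theta(d)\Big(\frac{2d(\lambda-d)}{r\lambda-(p+r)d}-\theta(d)\Big).$$

**Corollary 7:** The index rule with indices $c_k(y_k-y_k^*)$ is average optimal, where the hedging point and the minimal cost are

$$y_k^*=\frac1{c_k}\sum_{j=k}^K\frac{\theta(d_j)-\theta(d_{j-1})}{\Gamma_j},\qquad\rho=\sum_{j=1}^K\Big(\frac1{\Gamma_j}-\frac1{\Gamma_{j+1}}\Big)v(d_j).$$

**Proof:** At the start only idleness has a positive ratio, so $k_K=0$. By induction we may take $A_j=\{1,\dots,j\}$, with

$$L^j_{il}=-\frac1{c_ic_l\Gamma_j}\quad(i\ne l),\qquad(S_jv)_i=v_i+\frac1{c_i\Gamma_j}\sum_{l\notin A_j}v_l.$$

Indeed, given these formulas, the ratio of $i\in A_j$ is $-1+\lambda/(\Gamma_jc_i\mu_i+\lambda-\bar\mu_j)$. It is largest for $i=j$, and eliminating $j$ reproduces the formulas.

Put $\zeta_j(y):=\sum_{i\le j}y_i-\Gamma_jc_{j+1}y_{j+1}$, omitting the last term for $j=K$. Then $(\xi_K,f_K,g_K)=(\zeta_K,d_K,\lambda-d_K)$ and $C_K=\Gamma_K$. For $j<K$,

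$$(\xi_j,f_j,g_j)=\frac{(\zeta_j,\ d_j,\ \lambda-d_j)}{c_{j+1}\Gamma_{j+1}},\qquad C_j=\frac{\Gamma_j}{c_{j+1}\Gamma_{j+1}}.$$

Lemma 2 a) becomes

$$\sum_kc_ky_k^2=\sum_j\Big(\frac1{\Gamma_j}-\frac1{\Gamma_{j+1}}\Big)\zeta_j(y)^2.$$

Theorem 5 gives $\rho$ and $\zeta_j(y^*)=\theta(d_j)$. Differentiating the last identity with respect to $y_k$ at $y^*$ gives the formula for $y_k^*$. □

**Remark 1:** Fixed priorities can lose a factor that tends to at least $K$. For $c_k=1$ and $\mu_k=d/K$ we have $\rho=v(d)/K$. Under fixed priorities and fixed hedging levels, the shortfall of the last product is the difference of the one-product queues with demands $d$ and $d(K-1)/K$. As $d$ approaches the mean capacity, $v(d)\to\infty$ while the variance of the second queue stays bounded. So the cost is at least $(1-o(1))v(d)$.

**B) Piecewise linear cost**

Let $K\ge2$ and $c(y)=\sum_k(h_ky_k^++\beta_ky_k^-)$, with $h_k>0$ and $\beta_1\ge\dots\ge\beta_K>0$.

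The *priority rule with stock* $\theta\ge0$ sets the target $\theta$ for product $K$ and the target $0$ for all others. It offers capacity to the products in the order $1,\dots,K$. A product takes nothing if it is above its target, its demand rate if it is at its target, and all remaining capacity if it is below.

We now use the coordinates $\xi_j(y):=y_1+\dots+y_j$, with $f_j:=\bar\mu_j$ and $g_j:=\lambda-\bar\mu_j$. They satisfy Lemma 2 b), c). With the queues (2), put $N_k:=W_k-W_{k-1}$, where $W_0:=0$. By (2), $W_j/\bar\mu_j$ is non-decreasing in $j$. Hence $N_k\ge0$, and $N_k>0$ exactly when $W_k>0$.

Started at the targets, the priority rule generates $Y_k^*=-N_k$ for $k<K$ and $Y_K^*=\theta-N_K$. This process has the form (5). From any other start, the excess over the targets disappears in bounded time. The cumulative shortfalls are then queues with the same dynamics as the $W_j$. So the process stays at bounded distance from $Y^*$, merges with it, and has the same average cost.

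Let $T_j$ be the length of a busy period of $W_j$, counted from the failure that starts it. The M/G/1 busy period formula gives

$$ET_j=\frac{\lambda m_1}{\lambda-(1+pm_1)\bar\mu_j}.$$

From now on let $\theta\ge0$ be the smallest number such that the stationary probability of $\{N_K>\theta\}$ is at most $h_K/(h_K+\beta_K)$. By the newsvendor argument, this is the smallest stock that minimizes the cost of the priority rule. The stationary probability of $\{N_K>0\}$ is $pET_K/(1+pET_K)$. Hence $\theta=0$ exactly when $p\beta_KET_K\le h_K$. Put $\chi:=\min\{h_K,\,p\beta_KET_K\}$.

**Theorem 8:** (*Optimality of priorities*)

a) The priority rule with stock $\theta$ is average optimal if and only if, for $k=1,\dots,K-1$,

$$h_k\ge\chi+p\sum_{j=k}^{K-1}(\beta_j-\beta_{j+1})ET_j+p(h_K+\beta_K)\,E\min\{T_{K-1},\theta/\mu_K\}.\tag{8}$$

b) With $\beta_{K+1}:=0$, the priority rule without any stock is average optimal if and only if

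$$h_k\ge\sum_{j=k}^K\frac{(\beta_j-\beta_{j+1})\,p\lambda m_1}{\lambda-(1+pm_1)\bar\mu_j},\qquad k=1,\dots,K.$$

**Proof:** Define $\gamma_K:=\chi$ if $N_K=0$, $\gamma_K:=h_K$ if $0<N_K\le\theta$, and $\gamma_K:=-\beta_K$ if $N_K>\theta$. This is a subgradient of the cost of product $K$ at $Y_K^*$, and it is non-increasing in $N_K$. The stationary law of $N_K$ has no atom in $(0,\infty)$, because $N_K$ moves there with non-zero speed. By the choice of $\theta$ and $\chi$, the stationary mean of $\gamma_K$ is therefore zero. In terms of a busy period this reads

$$\chi+pE\int_0^{T_K}\gamma_K\,dt=0.\tag{9}$$

During a busy period of $W_{K-1}$, product $K$ receives no capacity. If the period starts with $N_K=n$, it follows that

$$E\int_0^{T_{K-1}}\gamma_K\,dt=(h_K+\beta_K)\,E\min\{T_{K-1},(\theta-n)^+/\mu_K\}-\beta_KET_{K-1}.\tag{10}$$

*Sufficiency in a).* Put $s_K:=-\gamma_K$. By (9), condition (6) holds for $j=K$. The process $N_K$ is a queue with input rate $\mu_K$ and service rate $(\lambda-\bar\mu_{K-1})1_{\{W_{K-1}=0,\,Z=1\}}$. It is therefore pathwise smallest when $W(0)=0$. Lemma 4 a) gives $P_K(w,1)\ge0$.

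For $j<K$ and $w_j>0$ put

$$s_j:=\beta_j-\beta_{j+1}\quad(j\le K-2),\qquad s_{K-1}:=\beta_{K-1}+\gamma_K.$$

These values are non-negative and determine $P_j$, so $P_j\ge0$. For $w_j=0$ define $s_j$ by (6). Then $-s_j=p(\beta_j-\beta_{j+1})ET_j$ for $j\le K-2$. By (10),

$$-s_{K-1}=p(\beta_{K-1}-\beta_K)ET_{K-1}+p(h_K+\beta_K)\,E\min\{T_{K-1},(\theta-N_K)^+/\mu_K\}.$$

On $\{w_j=0\}$, each $-s_j$ is thus non-negative and largest at $w=0$.

For $k<K$ put $\gamma_k:=-\sum_{j\ge k}s_j$. If $w_k>0$, then $w_j>0$ for all $j\ge k$, so $\gamma_k=-\beta_k$, while $Y_k^*<0$. If $w_k=0$, then $Y_k^*=0$. In that case let $n$ be the first index above $k$ with $w_n>0$, or $n=K$ if there is none. Then

$$\gamma_k=\gamma_n-\sum_{j=k}^{n-1}s_j,\qquad-\beta_n\le\gamma_n\le\chi.$$

Hence $\gamma_k$ lies between $-\beta_k$ and the right-hand side of (8).

Under (8), $(\gamma_1,\dots,\gamma_K)$ is therefore a subgradient of $c$ at $Y^*$, and

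$$c(Y_t)-c(Y_t^*)\ge\sum_k\gamma_k\Delta_{t,k}=-\sum_js_j(W(t))\,\xi_j(\Delta_t).$$

Let $\pi$ have finite average cost, and let $\|\cdot\|$ be the Euclidean norm. There are times $t_n\to\infty$ at which $E\|\Delta_{t_n}\|$ is bounded. Since $\|\Delta_t\|=O(1+t)$, we get $E\|\Delta_{t_n}\|^2=O(t_n)$. Lemma 4 b), applied at these times, shows that $G_\pi$ is at least the average cost of $Y^*$.

*Necessity in a).* Fix $k<K$ and $\delta>0$. Modify the rule as follows. When all other products are at their targets, use the spare capacity to raise product $k$ to $\delta$ and to keep it there. Start the modified process $Y$ at $Y_0^*+\delta e_k$ in the normal state.

The machine idles only at this starting point, so $\xi_K(\Delta)\equiv\delta$ and both processes have the same regeneration cycles. For $j<K$ we always have $\xi_j(Y)\le\delta$, and products $1,\dots,j$ receive the whole capacity whenever $\xi_j(Y)<0$. Comparison with (2) gives $0\le\xi_j(\Delta)\le\delta$. Moreover, $\xi_j(\Delta)=0$ for $j<k$.

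Before the first failure of a cycle we have $\Delta=\delta e_k$. Measure time from this failure, and let $D$ be its length. The queues first empty at the times $T_1\le\dots\le T_K$. Fix a path of the environment, an index $j$ with $k\le j<K$, and a time $t\in(0,T_K)$ with $t\ne T_j$. For small $\delta$, product $k$ is backlogged at time $D$.

- If $t<T_j$, then for small $\delta$ we have $W_j>\delta$ between $D$ and $t$. Products $1,\dots,j$ have then received all available capacity, so $\xi_j(\Delta_t)=\delta$.
- If $t>T_j$, then for small $\delta$ we have $W_K>\delta$ on $[D,t]$. Product $k$ is not raised above $0$ in this interval. Hence $\xi_j(Y)$ is zero at $T_j$ and equals $-W_j$ on $[T_j,t]$, so $\xi_j(\Delta_t)=0$.

For almost every $t$ and all small $\delta$, we therefore have $\Delta_t=\delta e_k$ if $t<T_k$, and $\Delta_t=\delta e_j$ if $T_{j-1}<t<T_j$ with $j>k$. By dominated convergence, the change in the expected cost of a cycle, divided by $\delta$, tends to

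$$\frac{h_k}p-\beta_kET_k-\sum_{j=k+1}^{K-1}\beta_j(ET_j-ET_{j-1})+E\int_{T_{K-1}}^{T_K}\gamma_K\,dt.$$

By (9) and (10), $p$ times this limit is the left-hand side of (8) minus its right-hand side. So if (8) fails, the modified rule is strictly better for small $\delta$.

b) The inequality for $k=K$ is equivalent to $\theta=0$. If it fails, the rule with stock $\theta>0$ is strictly better than the rule without stock. If it holds, then $\chi=p\beta_KET_K$, and the other inequalities are those of (8). □
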